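# Measuring Calibration From Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the $L_1$ calibration error pay for weak assumptions with labels. We show that this cost can be moved entirely to unlabeled data, provided the evaluator chooses which predictions to label. Under *every* convex assumption on the calibration function of a $K$-class classifier, $n$ chosen labels estimate the calibration error as accurately as an unlimited labeled sample, up to an additive $O(\sqrt{K\log n/n})$. The constant is universal: it does not depend on a variation bound, a Lipschitz constant or a perturbation bandwidth. We prove that the rate in $n$ is optimal, including the logarithm, even for smooth monotone calibration functions. The proof replaces an arbitrary estimator with a bucketing that ignores the labels, and then measures the bucketed error with randomly stopped walks. For classifiers with finite-precision outputs, this certifies the exact calibration error with no assumption and no perturbation.

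## 1 Introduction

A user of a probabilistic classifier needs to know how far its outputs are from the true frequencies of the labels. This distance, the calibration error, cannot be estimated with a uniform guarantee unless something is assumed about the classifier (Gupta et al., 2020; Lee et al., 2023).

Ciosek et al. (2026a) give two ways forward for binary classifiers. They certify the error at rate $n^{-1/4}$ when the calibration function has bounded variation, and at rate $n^{-1/3}$ after adding noise to the outputs. They also name two limitations: a bound of about $10^{-2}$ takes about $10^7$ labeled samples, and the multiclass case is left open. Better analysis alone cannot give the parametric rate. With randomly drawn labels and a Lipschitz calibration function, even detecting an error of size $\varepsilon$ takes order $\varepsilon^{-(K+3)/2}$ samples (Lee et al., 2023).

These counts treat scores and labels as one resource. However, a deployed classifier logs scores almost for free, while each label may need a human judgment. We ask how many *labels* are needed, and find that one bound serves for all convex assumptions.

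**Contributions** We prove three results.

1. **Bucketing is universal.** If any estimator can measure calibration under a convex assumption, then so can a randomized bucketing built from the scores alone.
2. **One label bound for all assumptions.** The bucketed error of any dataset can be estimated to within $\varepsilon$ by reading $O(K\varepsilon^{-2}\log(1/\varepsilon))$ labels, however many buckets there are. The assumption therefore affects only the number of unlabeled scores.
3. **A matching lower bound.** Order $\varepsilon^{-2}\log(1/\varepsilon)$ labels are necessary for two classes, even with unlimited unlabeled data.

We also give a simpler certificate, without the logarithm, for classifiers whose error is small.

## 2 Preliminaries

**Calibration Function** Let $\Delta$ be the probability simplex on $K\ge2$ classes and write $\|x\|=\frac12\sum_c|x_c|$. If the entries of $x$ sum to zero, then $\|x\|=\max_A x(A)$, where $x(A)=\sum_{c\in A}x_c$. Scores take values in a known Borel set $\mathcal S\subseteq\Delta$ and have an arbitrary distribution $p$. Given the score $s$, the label has distribution $\eta(s)\in\Delta$. For $K=2$ we identify $\Delta$ with $[0,1]$, and the norm becomes the absolute value. The letters $C$ and $c_0,c_1$ denote positive universal constants.

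**Assumptions** An *assumption* is a set $\mathcal H$ of measurable maps $\mathcal S\to\Delta$ known to contain $\eta$. It is *convex* if it is closed under mixtures. Monotonicity and bounds on variation, Lipschitz constants or derivatives are all convex. To avoid measurability questions in the general result, we suppose that $\mathcal H$ has a countable subset that is dense in the topology of pointwise convergence.

**Datasets** A *pool* consists of $N$ i.i.d. pairs $(s_i,y_i)$. A procedure sees all the scores and then reads labels one at a time. It may be randomized and adaptive. It has *budget* $n$ if it reads at most $n$ labels in expectation, for every $p$ and every $\eta\in\mathcal H$.

**Main Objective** We want to measure

$$\boxed{\mathrm{CE}=\mathbb E_s\|\eta(s)-s\|.}$$

The conditioning is on the whole score vector, so this is the strongest of the usual multiclass notions. The best distribution-free accuracy with budget $n$ is

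$$R_n(\mathcal H)=\inf_{N}\ \inf_{\widehat{\mathrm{CE}}}\ \sup_{p,\ \eta\in\mathcal H}\mathbb E\,|\widehat{\mathrm{CE}}-\mathrm{CE}|.$$

We write $R_\infty(\mathcal H)$ for the same quantity with no budget. It is the best accuracy attainable from arbitrarily large, fully labeled samples.

## 3 Structure of Results

**The Role of Assumptions** The calibration error can be measured under $\mathcal H$ exactly when $R_\infty(\mathcal H)=0$. Our main result says that $R_n$ approaches $R_\infty$ at a rate that does not depend on $\mathcal H$.

**Theorem 1** (Few Labels Suffice). *For every convex assumption $\mathcal H$ and every $n\ge2$,*

$$R_\infty(\mathcal H)\ \le\ R_n(\mathcal H)\ \le\ R_\infty(\mathcal H)+70\sqrt{\frac{K\ln n}{n}}.$$

Proposition 1 gives the corresponding confidence interval. Table 1 lists pool sizes for common settings, in all of which the buckets are explicit.

| Setting | Unlabeled scores (up to constants) |
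|---|---|
| $M$ possible scores, $\eta$ arbitrary | $KM/\varepsilon^2$ |
| $K=2$, total variation at most $V$ | $(1+V)/\varepsilon^3$ |
| $\Lambda$-Lipschitz | $K\,(C(1+\Lambda)/\varepsilon)^{K-1}/\varepsilon^2$ |
| sech perturbation with bandwidth $h\le1$ | $K\,(C/(h\varepsilon))^{K-1}/\varepsilon^2$ |

*Table 1: Pool sizes for accuracy $\varepsilon$. Every row uses $O(K\varepsilon^{-2}\log(1/\varepsilon))$ labels.*

**Lower vs Upper Bounds** The rate cannot be improved, even when monotonicity and smoothness are assumed together.

**Theorem 2** (The Logarithm Is Necessary). *Let $K=2$ and let $\mathcal H_0$ consist of the twice differentiable $\eta:[0,1]\to[0,1]$ with $0\le\eta'\le2$ and $|\eta''|\le1$. For every large enough $n$ there is a score distribution $p$ with the following property. For every procedure with budget $n$, whatever its pool size and even if it knows $p$, some $\eta\in\mathcal H_0$ gives*

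$$\mathbb P\left[|\widehat{\mathrm{CE}}-\mathrm{CE}|\ge c_1\sqrt{\ln n/n}\right]\ge\tfrac13 .$$

The proof is in Appendix D. It follows that $R_n=\Theta(\sqrt{\log n/n})$ for binary classifiers under monotonicity, under bounded variation with $V\ge1$, and under Lipschitz continuity with $\Lambda\ge2$.

The factor $\sqrt K$ is also necessary up to logarithms. If the classifier always predicts the uniform distribution, choosing labels does not help, and CE is the distance of an unknown distribution from uniform. With $n$ samples, its minimax root mean squared error has order $\sqrt{K/(n\log n)}$ when $K/\log K\lesssim n\le K^{O(1)}$ (Jiao et al., 2018).

**Main Proof Technique** Section 4 shows that CE is close to a bucketed error of the fully labeled pool. This is the only place where the assumption is used. Section 5 estimates that bucketed error while reading few labels. This second step works for any fixed dataset, since its randomness comes from the procedure.

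## 4 Measuring Calibration Under Any Convex Assumption

**Bucketing Without Labels** Fix scores $s_1,\dots,s_N$ and write $r_i=\eta(s_i)-s_i$. For a partition $\mathcal B$ of the indices into buckets, define

$$\mathrm{CE}_N(\eta)=\frac1N\sum_i\|r_i\|,\qquad \mathrm{CE}_{\mathcal B}(\eta)=\frac1N\sum_{G\in\mathcal B}\Big\|\sum_{i\in G}r_i\Big\|.$$

Residuals can cancel inside a bucket, so $\mathrm{CE}_{\mathcal B}\le\mathrm{CE}_N$. We call $\mathcal H$ *$(m,\beta)$-bucketable* if every list of scores has a random partition $\mathcal B$ into at most $m$ buckets, with a distribution depending only on the scores, such that

$$\mathrm{CE}_N(\eta)-\mathbb E_{\mathcal B}\,\mathrm{CE}_{\mathcal B}(\eta)\le\beta\quad\text{for all }\eta\in\mathcal H.\tag{1}$$

The next lemma, proved in Appendix A, extracts such a partition from an arbitrary estimator.

**Lemma 1** (Bucketing Is Universal). *Let $\mathcal H$ be convex. Suppose some estimator based on $n_0$ i.i.d. labeled samples has expected error at most $\alpha$, for all $p$ and all $\eta\in\mathcal H$. Then for every $\varepsilon>0$, $\mathcal H$ is $(m,2\alpha+\varepsilon)$-bucketable with*

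$$\log_2m=K^{\,n_0\lceil n_0\ln K/\varepsilon^2\rceil}.$$

This $m$ is huge, but it does not depend on $N$ and it will not enter the label count. The usual assumptions need far fewer buckets, as we check in Appendix B.

**Lemma 2** (Explicit Buckets).

1. *If $\mathcal S$ has $M$ points, every assumption is $(M,0)$-bucketable.*
2. *For $K=2$, total variation at most $V$ is $(m,2(V+1)/m)$-bucketable for every $m$.*
3. *The $\Lambda$-Lipschitz maps are $((5/r)^{K-1},(1+\Lambda)r)$-bucketable for every $r\in(0,1]$.*
4. *Replace each output $x$ of an arbitrary classifier by a draw from the density on $\Delta$ proportional to $\prod_c\operatorname{sech}((s_c-x_c)/h)$. The new calibration function is $(4/h)$-Lipschitz.*

Part 4 is a multiclass form of the perturbation of Ciosek et al. (2026a).

**From the Pool to the Population** Let $e_y$ be the one-hot encoding of $y$. If we read every label, we could compute

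$$\mathrm{ECE}=\mathbb E_{\mathcal B}\,\frac1N\sum_{G\in\mathcal B}\Big\|\sum_{i\in G}(e_{y_i}-s_i)\Big\|.$$

**Lemma 3** (Population Transfer). *If the partition has at most $m$ buckets and satisfies (1), then*

$$\mathrm{ECE}-\kappa\le\mathrm{CE}\le\mathrm{ECE}+\beta+\kappa$$

*for a random variable $\kappa\ge0$ with $\mathbb E\kappa\le\sqrt{Km/N}$. With probability at least $1-\delta$,*

$$\kappa\le\tfrac12\sqrt{Km/N}+\sqrt{2\ln(3/\delta)/N}.$$

*Proof.* Take $\kappa=|\mathrm{CE}-\mathrm{CE}_N|+\nu$, where

$$\nu=\mathbb E_{\mathcal B}\frac1N\sum_G\Big\|\sum_{i\in G}(e_{y_i}-\eta(s_i))\Big\|.$$

The two inequalities follow from (1) and the triangle inequality. Given the scores, the inner sum has expected squared Euclidean norm at most $|G|$. Cauchy–Schwarz then gives

$$\mathbb E[\nu\mid s_1,\dots,s_N]\le\mathbb E_{\mathcal B}\frac1{2N}\sum_G\sqrt{K|G|}\le\tfrac12\sqrt{Km/N}.$$

Also $\mathbb E|\mathrm{CE}-\mathrm{CE}_N|\le1/(2\sqrt N)$. For the tail bound, apply Hoeffding's inequality to $\mathrm{CE}_N$ and McDiarmid's inequality to $\nu$, which changes by at most $1/N$ when one label changes. ∎

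## 5 Measuring Calibration Under a Label Budget

**Calibration Error as the Bias of a Coin** We now fix the labeled pool. By a *coin* we mean a source of i.i.d. signs in $\{-1,+1\}$, and we denote its mean by $\theta$.

**Lemma 4** (Reduction to Coins). *One can draw a random coin with $\mathbb E|\theta|=\mathrm{ECE}$. If an experiment makes at most $F$ flips in expectation for every $\theta$, then drawing the coin and running the experiment reads at most $(1+KF)/2$ labels in expectation.*

*Proof.* Draw $\mathcal B$, then draw a bucket $G$ with probability $|G|/N$. Let $\bar y$ and $\bar s$ be the averages of $e_{y_i}$ and $s_i$ over $G$.

A *trial* picks a uniform $i\in G$ and a fair sign. If the sign is $+1$, it reads $y_i$ and reports that class. Otherwise it reports a class drawn from $s_i$. Class $c$ is reported with probability $q_c=(\bar y_c+\bar s_c)/2$.

Use one trial to select a class $c$. To flip the coin, repeat trials until $c$ is reported again, and return the sign of that trial. The flips are i.i.d. with mean $\theta=(\bar y_c-\bar s_c)/(2q_c)$. Averaging $|\theta|$ over $c\sim q$ gives $\|\bar y-\bar s\|$, and averaging over $G$ and $\mathcal B$ gives ECE.

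A flip takes $1/q_c$ trials on average. By Wald's identity, the expected number of trials is at most $1+\sum_{c:q_c>0}q_cF/q_c\le1+KF$. Each trial reads a label with probability $1/2$, independently of the past. ∎

**Estimating an Absolute Value** Finding the sign of $\theta$ takes about $\theta^{-2}$ flips, but a coin with small bias contributes little to $\mathbb E|\theta|$. We therefore keep a coin with probability about $\theta^2$ and reweight the survivors. Since $\theta$ is unknown, the survival probability is updated as the flips arrive.

Fix an integer $T\ge2$ and let $B=8\ln(2T^2)$. Draw $U$ uniformly from $(0,1)$ and set $W_0=1$. For $t=1,\dots,T$, do the following.

1. Flip the coin, let $\bar x_t$ be the mean of the first $t$ flips, and set $W_t=\min\{W_{t-1},\ \bar x_t^2+1/t\}$.
2. If $W_t<U$, stop and return $Z=0$.
3. If $t\bar x_t^2\ge B$, make $t$ fresh flips with mean $\bar x'$, stop, and return $Z=\operatorname{sign}(\bar x_t)\,\bar x'/W_t$.

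If the loop ends without stopping, return $Z=0$. Appendix C proves the following.

**Lemma 5** (Absolute Value From Few Flips). *For every $\theta\in[-1,1]$, this experiment makes at most $10B$ flips in expectation, and*

$$|\theta|-2\sqrt{B/T}\le\mathbb EZ\le|\theta|,\qquad \mathbb EZ^2\le13.$$

**Bounding the Calibration Error** We can now combine the lemmas.

*Proof of Theorem 1.* The first inequality holds because a budget only restricts the procedure. For the second, take $T=n$, so that $B\le24\ln n$. By Lemmas 4 and 5, one copy of $Z$ with a freshly drawn coin costs at most $6KB$ labels in expectation.

Let $k=\lfloor n/(6KB)\rfloor$. If $k=0$, the claimed bound exceeds one. Otherwise $k\ge n/(12KB)$. For every labeled pool, the mean $\bar Z$ of $k$ independent copies then satisfies

$$\mathbb E|\bar Z-\mathrm{ECE}|\le\sqrt{13/k}+2\sqrt{B/n}\le70\sqrt{K\ln n/n}.\tag{2}$$

Fix $\alpha>R_\infty(\mathcal H)$ and $\varepsilon>0$. Use the bucketing from Lemma 1 and output $\bar Z+\alpha$. Lemma 3 gives $|\mathrm{ECE}+\alpha-\mathrm{CE}|\le\alpha+\varepsilon+\kappa$. Let $N\to\infty$, then $\varepsilon\to0$ and $\alpha\to R_\infty(\mathcal H)$. ∎

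**Proposition 1** (CE Certificate From Few Labels). *Let $\mathcal H$ be $(m,\beta)$-bucketable, let $\varepsilon,\delta\in(0,\frac12]$, and let $N\ge C(Km+\ln(1/\delta))/\varepsilon^2$. There is a procedure that never reads more than $CK\varepsilon^{-2}\ln(1/\varepsilon)\ln(1/\delta)$ labels and, with probability at least $1-\delta$, satisfies*

$$\widehat{\mathrm{CE}}-\varepsilon\ \le\ \mathrm{CE}\ \le\ \widehat{\mathrm{CE}}+\beta+\varepsilon.$$

*Proof.* Take $T$ of order $\varepsilon^{-3}$, so that $2\sqrt{B/T}\le\varepsilon/4$ and $B=O(\ln(1/\varepsilon))$. A *run* averages $k=\lceil1664/\varepsilon^2\rceil$ copies of $Z$. It is aborted, with output zero, if it would read more than $48KBk$ labels.

By the inequalities of Chebyshev and Markov, a run lands within $\varepsilon/2$ of ECE with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(2/\delta)\rceil$ runs does so with probability at least $1-\delta/2$. Lemma 3 gives $\kappa\le\varepsilon/2$ with probability at least $1-\delta/2$. ∎

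Table 1 follows by choosing $\beta\le\varepsilon$ in Lemma 2. In particular, making the perturbation smaller costs no extra labels.

**What If Nothing Is Assumed?** The same number of labels still suffices. However, the required pool size now depends on the unknown distribution, so the result is not a certificate.

**Corollary 1** (No Assumption). *For every $n\ge2$ there are procedures with budget $n$, one for each pool size, such that for every $p$ and every measurable $\eta$,*

$$\limsup_{N\to\infty}\mathbb E|\widehat{\mathrm{CE}}-\mathrm{CE}|\le70\sqrt{K\ln n/n}.$$

*Proof.* Bucket by a partition of $\Delta$ into $o(N)$ cells of diameter at most $d_N\to0$. The left side of (1) is at most the average distance of $r_i$ from the mean residual of its bucket. For any $\Lambda$-Lipschitz map $f$, this has expectation at most $(1+\Lambda)d_N+2\,\mathbb E\|\eta-f\|$. Lipschitz maps are dense in $L^1(p)$, so the expectation tends to zero. Apply (2) and Lemma 3, with the left side of (1) in place of $\beta$. ∎

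**Certifying a Small Error** If a constant-factor upper bound is enough, there is a simpler method. Draw a coin as in Lemma 4 and track the sum of its flips. Stop when the sum first returns to $0$ or reaches $\pm k$. In the second case, say that the walk *escapes*.

**Proposition 2** (Escape Certificate). *A walk reads at most $(1+Kk)/2$ labels in expectation, and its escape probability $\psi$ satisfies*

$$\mathrm{ECE}\le\psi\le\mathrm{ECE}+1/k.$$

*Consequently, for $\varepsilon,\delta\in(0,\frac12]$, a budget of $O(K\varepsilon^{-2}\ln(1/\delta))$ labels gives a bound $\hat u$ with $\mathbb P[\mathrm{ECE}\le\hat u]\ge1-\delta$ and $\mathbb E\hat u\le2\,\mathrm{ECE}+5\varepsilon$.*

*Proof.* By symmetry and continuity, it is enough to consider a coin with $0<\theta<1$. Let $\zeta=(1-\theta)/(1+\theta)$. The gambler's ruin formula shows that the walk ends at $k$ with probability $\theta/(1-\zeta^k)$, and at $-k$ with $\zeta^k$ times that probability. The sum of the two is $\theta+2\theta/(\zeta^{-k}-1)$. This lies in $[\theta,\theta+1/k]$ because $\zeta^{-k}-1\ge2k\theta$.

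The expected final position is $k\theta$, so Wald's identity gives exactly $k$ flips in expectation. Lemma 4 now gives the first claim.

For the second, let $\lambda=\ln(1/\delta)$ and $k=\lceil1/\varepsilon\rceil$. Run $g=\lceil\lambda/\varepsilon\rceil$ independent walks and let $\hat\psi$ be the fraction that escape. The Chernoff bound gives $\psi-\hat\psi\le\sqrt{2\psi\lambda/g}$ with probability at least $1-\delta$. This implies

$$\psi\le\hat u:=\hat\psi+\sqrt{2\hat\psi\lambda/g}+2\lambda/g.$$

Finally, $\hat u\le2\hat\psi+3\lambda/g$. ∎

## 6 Related Work

**Bounds From Random Labels** Smoothing by noise was studied by Błasiok and Nakkiran (2024) and Chidambaram et al. (2024). For the sech perturbation, Ciosek et al. (2026b) improve the rate to $O_h(\log^{3/2}n/\sqrt n)$, with a constant that grows as the bandwidth shrinks. Under bounded variation, Chatterjee and Barber (2026) estimate the squared $L_2$ error to within $O(n^{-1/2}+V/n)$. The resulting upper bound on CE has a sampling term of order $n^{-1/4}$. These methods label every point they use, which is a weaker form of access than ours.

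**Bucketing** Kumar et al. (2019) show that fixed buckets can hide a large error. Ciosek et al. (2026a) observe that their denoiser is itself a bucketing, chosen using the labels. Lemma 1 applies to every estimator and needs no labels. Its entropy step is the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Its duality step is in the spirit of the low-crossing partitions of Chazelle and Welzl (1989).

**Choosing Which Points to Label** Ji et al. (2021) use Bayesian active sampling to assess calibration with a fixed set of bins. The idea that unlabeled data can absorb a complexity parameter comes from active property testing (Balcan et al., 2012). Blum and Hu (2018) and Backurs et al. (2020) use it to estimate the best loss among unions of intervals and among Lipschitz functions. We know of no earlier result that covers all convex assumptions or gives the optimal label rate for calibration.

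**Nested Expectations and Coins** Estimating $\mathbb E|\theta|$ is a nested Monte Carlo problem. Standard multilevel Monte Carlo solves it with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ flips (Giles, 2015). Giles and Goda (2019) remove the logarithms when few coins are nearly fair, a condition that fails for well calibrated classifiers. Lemma 5 removes one logarithm unconditionally, and Theorem 2 shows that the other must stay. Random truncation with reweighting is a standard device (Rhee and Glynn, 2015).

The closest work on coins is by Lee and Valiant (2021), who estimate the fraction of positive coins when all biases are bounded away from zero by a known gap. We borrow two of their ideas: abandoning unpromising walks early, and reducing an adaptive lower bound to stopping rules for one coin. Our problem has no gap, so all scales of bias must be handled together.

**Impossibility Results** The negative results of Gupta et al. (2020) and Lee et al. (2023) remain valid as statements about the total number of samples. For convex assumptions, Theorem 1 shows that whatever data they require beyond $O(K\varepsilon^{-2}\log(1/\varepsilon))$ points can be left unlabeled.

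## 7 Practical Advice

> Log as many scores as possible and bucket them finely before labeling anything. Then spend labels inside randomly chosen buckets. Use Proposition 2 to certify that the error is small, and Proposition 1 when an additive guarantee is needed at every error level.

For example, a binary classifier whose scores are 16-bit floats has fewer than $2^{14}$ possible outputs. With $10^9$ logged scores, Lemma 3 gives $\beta=0$ and $\kappa<0.003$ with probability $0.999$. A thousand walks with $k=200$ read about $2\cdot10^5$ labels. Suppose five escape, which is the expected number when ECE is zero. The one-sided 95% Clopper–Pearson bound on $\psi$ is then about $0.0105$. This certifies $\mathrm{CE}<0.014$ for the unmodified classifier, with nothing assumed about $\eta$.

## 8 Conclusions

Whenever a convex assumption makes calibration measurable, $O(K\varepsilon^{-2}\log(1/\varepsilon))$ chosen labels measure it to within $\varepsilon$. The dependence on $\varepsilon$ is optimal, and the dependence on $K$ is optimal up to logarithms. Weaker assumptions and smaller perturbations require only more unlabeled scores.

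## 9 Limitations

First, the evaluator must be able to request labels sequentially. Second, the constants in Lemma 5 are not optimized, and we report no experiments. Third, a non-convex assumption is covered only through its convex hull.

Finally, the pool can be large. It is exponential in $K$ for Lipschitz maps and doubly exponential in Lemma 1. A pool polynomial in $n_0$ is impossible in general, by the following adaptation of an argument of Alon et al. (2016). Index $2^d$ scores very close to $\frac12$ by $\mathbb F_2^d$. Let $\mathcal H$ be the convex hull of the parity functions and the constant $\frac12$. Least squares over $\mathcal H$ achieves any fixed accuracy from $O(d)$ random labels. But if $p$ is uniform and $(N+1)^n\ll2^d$, then with high probability every $n$ pool points are linearly independent. A procedure reading at most $n$ labels then sees fair bits both under a random parity, where $\mathrm{CE}\approx\frac12$, and under the constant, where $\mathrm{CE}\approx0$.

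## A Universality of Bucketing

We prove Lemma 1. Fix scores $s_1,\dots,s_N$ with empirical distribution $p_N$. Then $\mathrm{CE}_N(\eta)$ is the calibration error of the pair $(p_N,\eta)$, so the given estimator $\hat E$ applies to it. We may clip $\hat E$ to $[0,1]$. We first find a good partition for a finitely supported prior $\Pi$ on $\mathcal H$, and then remove the prior.

### A.1 A Posterior Mean Keeps the Error

Draw $\eta\sim\Pi$, and then i.i.d. pairs $(S_1,Y_1),(S_2,Y_2),\dots$ from $(p_N,\eta)$. These pairs exist only in the proof. Let $D_t$ denote the first $t$ of them and let $H_t$ be the conditional entropy $H(Y_{t+1}\mid S_{t+1},D_t)$.

The pairs are exchangeable and conditioning reduces entropy, so $\ln K\ge H_0\ge H_1\ge\dots\ge0$. Let $J=\lceil n_0\ln K/\varepsilon^2\rceil$. Then some $t\in\{0,n_0,\dots,(J-1)n_0\}$ has

$$H_t-H_{t+n_0}\le\varepsilon^2/n_0.$$

Set $\bar\eta=\mathbb E[\eta\mid D_t]$, which belongs to $\mathcal H$ by convexity. Let $P$ be the conditional law of the next $n_0$ pairs given $D_t$. Let $Q$ be the law of $n_0$ i.i.d. pairs from $(p_N,\bar\eta)$.

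Under both laws, each score is a fresh draw from $p_N$. For $0\le j<n_0$, the expected log loss on the label $Y_{t+j+1}$ is $H_{t+j}$ when predicting with $P$. By exchangeability, it is $H_t$ when predicting with $Q$. Hence

$$\mathbb E\,\mathrm{KL}(P\,\|\,Q)=\sum_{j=0}^{n_0-1}(H_t-H_{t+j})\le\varepsilon^2.$$

By the inequalities of Pinsker and Jensen, the expected total variation distance between $P$ and $Q$ is at most $\varepsilon/\sqrt2$. Using the guarantee of $\hat E$ first at $\eta$ and then at $\bar\eta$, we obtain

$$\mathbb E\,\mathrm{CE}_N(\eta)\le\mathbb E\,\mathbb E_P\hat E+\alpha\le\mathbb E\,\mathbb E_Q\hat E+\alpha+\frac{\varepsilon}{\sqrt2}\le\mathbb E\,\mathrm{CE}_N(\bar\eta)+2\alpha+\frac{\varepsilon}{\sqrt2}.\tag{3}$$

### A.2 Building the Buckets

Fix values of $S_1,\dots,S_t$ for which the conditional expectation of $\mathrm{CE}_N(\bar\eta)$ is at least its mean. These scores are independent of $\eta$. Therefore $\eta$ still has law $\Pi$, and the inequality between the two ends of (3) still holds.

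Now $\bar\eta=\bar\eta_\omega$ depends only on the label string $\omega=(Y_1,\dots,Y_t)$, which takes at most $K^t$ values. For each index $i$, let $A_i(\omega)$ be the set of classes where $\bar\eta_\omega(s_i)-s_i$ is positive. By the tower property,

$$\mathbb E\|\bar\eta_\omega(s_i)-s_i\|=\mathbb E\,r_i(A_i(\omega)).$$

Put two indices in the same bucket when their maps $A_i(\cdot)$ agree. There are at most $2^{K^{t+1}}\le m$ buckets. If $G$ is a bucket with common map $A$, then

$$\sum_{i\in G}\mathbb E\,r_i(A(\omega))=\mathbb E\Big(\sum_{i\in G}r_i\Big)(A(\omega))\le\mathbb E\Big\|\sum_{i\in G}r_i\Big\|.$$

Summing over buckets and using (3) gives

$$\mathbb E_{\eta\sim\Pi}\left[\mathrm{CE}_N(\eta)-\mathrm{CE}_{\mathcal B}(\eta)\right]\le2\alpha+\varepsilon/\sqrt2.$$

### A.3 Removing the Prior

There are finitely many partitions. By von Neumann's minimax theorem, for each finite subset of $\mathcal H$ there is a distribution over partitions into at most $m$ buckets that satisfies (1) on that subset, with $\beta=2\alpha+\varepsilon/\sqrt2$. Each $\eta$ imposes a closed condition on a compact set of distributions. Hence one distribution works for all of $\mathcal H$.

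Since $\varepsilon/\sqrt2<\varepsilon$, some distribution with rational weights works with $\beta=2\alpha+\varepsilon$. Take the first such distribution in a fixed enumeration. This choice is measurable in the scores, because (1) only needs checking on a countable dense subset of $\mathcal H$. ∎

## B Explicit Buckets

We prove Lemma 2.

**Finitely Many Scores** Bucket by the value of the score. Residuals are constant on each bucket, so nothing cancels.

**Bounded Variation** If $N<m$, use singletons. Otherwise sort the scores and split them into $m$ consecutive blocks of size at most $2N/m$. A block on which the residual has one sign loses nothing. On any other block, each $|r_i|$ is at most the oscillation of the residual on that block. These oscillations sum to at most $V+1$, so the loss is at most $2(V+1)/m$.

**Lipschitz Maps** The simplex has dimension $K-1$ and diameter one. The standard volume bound partitions it into at most $(1+4/r)^{K-1}\le(5/r)^{K-1}$ cells of diameter at most $r$. Each residual is within $(1+\Lambda)r$ of the mean residual of its cell.

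**Perturbation** The function $\ln\operatorname{sech}$ is 1-Lipschitz. For each original output $x$, the perturbation densities at $s$ and $s'$ therefore differ by a factor of at most $e^{2\|s-s'\|/h}$. By Bayes' rule, the posteriors of $x$ given $s$ and given $s'$ have density ratio at least $e^{-4\|s-s'\|/h}$. Their total variation distance is thus at most $4\|s-s'\|/h$. The new calibration function is the posterior mean of the original one, which takes values in $\Delta$, so it obeys the same bound. ∎

## C Estimating the Absolute Bias

We prove Lemma 5. Generate an infinite sequence of flips for step 1, and use independent flips for step 3. Let $\tau$ be the first $t$ with $t\bar x_t^2\ge B$. Given the first sequence, if $\tau\le T$, the experiment returns from step 3 exactly when $U\le W_\tau$. This has probability $W_\tau$. Therefore

$$\mathbb EZ=\theta\,\mathbb E\left[\operatorname{sign}(\bar x_\tau)\mathbf 1\{\tau\le T\}\right],\qquad \mathbb EZ^2\le\mathbb E\left[\frac{\theta^2+1/\tau}{W_\tau}\mathbf 1\{\tau\le T\}\right].\tag{4}$$

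Let $\mathcal G$ be the event that $|\bar x_t-\theta|\le\frac12\sqrt{B/t}$ for all $t\le T$. Hoeffding's inequality gives $\mathbb P[\mathcal G^c]\le2Te^{-B/8}=1/T$. Two facts hold on $\mathcal G$:

- If $\tau\le T$, then $\bar x_\tau$ has the sign of $\theta$.
- If $t\le T$ and $t\theta^2\ge9B/4$, then $\tau\le t$.

**Bias** The bound $\mathbb EZ\le|\theta|$ is immediate from (4). If $T\theta^2\ge9B/4$, the two facts give $\mathbb EZ\ge|\theta|-2/T$. Otherwise $|\theta|<\frac32\sqrt{B/T}$, and the first fact gives $\mathbb EZ\ge-1/T$. Since $BT\ge16$, both cases give $|\theta|-\mathbb EZ\le2\sqrt{B/T}$.

**Second Moment** We have $W_\tau\ge1/\tau$, so the term $1/\tau$ in (4) contributes at most one. For the other term, we may assume $\theta>0$ by symmetry. Let $\sigma$ be the last $t$ with $\bar x_t<\theta/2$, or zero if there is none. Then $W_\tau\ge\min\{\theta^2/4,1/\sigma\}$, so

$$\theta^2/W_\tau\le4+\theta^2\sigma.$$

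By Hoeffding's lemma, $\exp\big(\frac\theta2t(\theta-\bar x_t)-t\theta^2/8\big)$ is a supermartingale. It exceeds $e^{t\theta^2/8}$ whenever $\bar x_t<\theta/2$. Ville's inequality gives $\mathbb P[\sigma\ge t]\le e^{-t\theta^2/8}$, and so $\theta^2\,\mathbb E\sigma\le8$. Hence $\mathbb EZ^2\le1+4+8$.

**Number of Flips** For $1\le t<T$, step 1 makes flip $t+1$ only if $U\le W_t$ and $\tau>t$. Using $\bar x_t^2\le2(\bar x_t-\theta)^2+2\theta^2$, this has probability at most

$$\mathbb E\left[(\bar x_t^2+1/t)\mathbf 1\{\tau>t\}\right]\le3/t+2\theta^2\,\mathbb P[\tau>t].$$

The second fact gives $\theta^2\sum_{t=1}^{T-1}\mathbb P[\tau>t]\le9B/4+1$. So step 1 makes at most $1+3(1+\ln T)+9B/2+2\le5B$ flips in expectation. Step 3 at most doubles the count. ∎

## D The Lower Bound

We prove Theorem 2 by hiding a little calibration error at each of about $\log n$ scales. The main step shows that labels spent on one scale say little about the others, under any stopping rule.

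### D.1 Information Summed Over Scales

Fix $s\in[\frac14,\frac34]$ and let $Y_1,Y_2,\dots$ be i.i.d. Bernoulli($s$). Set $\xi_t=(Y_t-s)/(s(1-s))$. Then $\mathbb E\xi_t=0$, $|\xi_t|\le4$ and $\mathbb E\xi_t^2\le16/3$.

After $t$ labels, the likelihood ratio of Bernoulli($s+\theta$) to Bernoulli($s$) is $\ell_t^\theta=\prod_{k\le t}(1+\theta\xi_k)$. For a shift of size $\rho$ with a random sign, it is $\Phi_t^\rho=(\ell_t^\rho+\ell_t^{-\rho})/2$.

**Lemma 6.** *Let $0<\rho_1<\dots<\rho_L\le1/64$ satisfy $\rho_{j+1}=2\rho_j$. Let $\tau$ be a bounded stopping time, which may also use randomness independent of the labels. Then*

$$\sum_{j=1}^L\rho_j^{-2}\,\mathbb E\Big(\sqrt{\Phi_\tau^{\rho_j}}-1\Big)^2\le2200\,\mathbb E\tau.$$

The usual change-of-measure bound gives $O(\mathbb E\tau)$ for each term separately. The lemma gives it for the whole sum.

*Proof.* Let $X_t=\sum_{k\le t}\xi_k$ and $\Gamma_t=\max\{t,\max_{k\le t}X_k^2\}$. Fix $\rho\le1/64$, write $\Phi=\Phi^\rho$, and let $\sigma$ be the first $t$ with $\rho^2\Gamma_t>1$. Direct calculation gives

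$$\Phi_{t+1}=\Phi_t(1+\rho\,b_t\,\xi_{t+1}),\qquad b_t=\frac{\ell_t^\rho-\ell_t^{-\rho}}{\ell_t^\rho+\ell_t^{-\rho}}=\tanh\Big(\sum_{k\le t}\operatorname{artanh}(\rho\xi_k)\Big).$$

Suppose $t<\sigma$. Since $\ell_t^\theta\le e^{\theta X_t}$, we have $\Phi_t\le\cosh(\rho X_t)\le2$. Since $|\operatorname{artanh}x-x|\le|x|^3$ for $|x|\le\frac12$, we also have

$$|b_t|\le\rho|X_t|+64\rho^3t\le2\rho\sqrt{\Gamma_t}.$$

Now use $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$. On $\{t<\sigma\}$, the conditional expectation of $\sqrt{\Phi_t}-\sqrt{\Phi_{t+1}}$ given the past is at most

$$\sqrt2\cdot\tfrac12\rho^2b_t^2\cdot\tfrac{16}3\le16\rho^4\Gamma_t.$$

We have $\Gamma_0=0$, and $t\le\Gamma_t\le\min\{\Gamma_\tau,\rho^{-2}\}$ for $t<\tau\wedge\sigma$. Summing over these $t$ gives

$$1-\mathbb E\sqrt{\Phi_{\tau\wedge\sigma}}\le16\,\mathbb E\min\{1,\rho^4\Gamma_\tau^2\}.$$

On the event $\sigma<\tau$ we have $\rho^2\Gamma_\tau>1$ and $\Phi_\sigma\le2(1+4\rho)\le4$. Replacing $\tau\wedge\sigma$ by $\tau$ therefore raises the constant from 16 to at most 18. Optional stopping gives $\mathbb E\Phi_\tau=1$, so

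$$\mathbb E\big(\sqrt{\Phi_\tau}-1\big)^2=2\big(1-\mathbb E\sqrt{\Phi_\tau}\big)\le36\,\mathbb E\min\{1,\rho^4\Gamma_\tau^2\}.$$

For any $\Gamma\ge0$, summing two geometric series gives $\sum_j\min\{\rho_j^{-2},\rho_j^2\Gamma^2\}\le\frac83\Gamma$. Doob's inequality gives $\mathbb E\Gamma_\tau\le\mathbb E\tau+4\,\mathbb EX_\tau^2\le\frac{67}3\mathbb E\tau$. Finally, $36\cdot\frac83\cdot\frac{67}3\le2200$. ∎

### D.2 Two Priors

For a small constant $c_0\le\frac14$ and $1\le j\le L$, set

$$L=\Big\lfloor\frac{\log_2n}{16}\Big\rfloor,\qquad\rho_j=\frac{2^j}{\sqrt n},\qquad M=\lceil n^{3/16}\rceil,\qquad a=\frac{c_0}{\sqrt{nL}}.$$

Let $p$ be uniform on the scores $z_v=\frac14+\frac v{2M}$, for $1\le v\le M$. Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(0)=1$. For shifts with $|\theta_v|\le\rho_L\le n^{-7/16}$, define

$$\eta(s)=s+\sum_v\theta_v\,\phi(2M(s-z_v)).$$

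The bumps have disjoint supports and $M^2\rho_L\to0$, so $\eta\in\mathcal H_0$ for large $n$. Its calibration error is $\frac1M\sum_v|\theta_v|$.

Let $u_j$ be uniform on $\{-\rho_j,\rho_j\}$ and let $u_0$ be the point mass at zero. We draw the shifts i.i.d. from one of the priors

$$\pi_0=\frac12u_0+\frac1{2L}\sum_{j=1}^Lu_j,\qquad\pi_1=\pi_0+\sum_{j=1}^L\frac a{\rho_j}(u_j-u_0).$$

Since $\sum_ja/\rho_j\le\frac14$, the second is a probability measure with mass at least $\frac14$ at zero. The means of CE under the two priors differ by

$$aL=c_0\sqrt{L/n}.$$

Under either prior, the standard deviation of CE is at most $\rho_L/\sqrt M\le n^{-17/32}=o(aL)$.

### D.3 The Priors Cannot Be Distinguished

Give each score $z_v$ an infinite stack of labels, i.i.d. Bernoulli($z_v+\theta_v$) given the shifts. When the procedure reads a new pool point with score $z_v$, it receives the next label of that stack. Let $\tau_v\le N$ be the number of labels taken from stack $v$.

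Let $P_0,P_1$ be the laws of everything the procedure sees under the two priors. The stacks are independent, so the likelihood ratio factorizes:

$$\frac{dP_0}{dP_1}=\prod_v\frac{D_v^0}{D_v^1},\qquad D_v^i=\int\ell_{\tau_v}^\theta\,d\pi_i(\theta),$$

where $\ell$ is computed from stack $v$ with $s=z_v$.

Fix $v$ and drop it from the notation. Let $\mathbb E_*$ denote expectation when $\theta_v=0$ and the other shifts are drawn from $\pi_0$. The pool scores, the procedure's randomness and the other stacks are independent of stack $v$. Given these, $\tau$ is a bounded stopping time for stack $v$, so Lemma 6 applies. Optional stopping also gives $\mathbb E_*D^0=\mathbb E_*D^1=1$. Using $\ln x\le x-1$,

$$\mathbb E_{P_0}\ln\frac{D^0}{D^1}=\mathbb E_*\Big[D^0\ln\frac{D^0}{D^1}\Big]\le\mathbb E_*\frac{(D^0)^2}{D^1}-1=\mathbb E_*\frac{(D^1-D^0)^2}{D^1}.$$

Write $\Phi_j=\Phi_\tau^{\rho_j}$. From the definition of the priors,

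$$D^1-D^0=a\sum_j\rho_j^{-1}(\Phi_j-1),\qquad D^1\ge\frac14+\frac1{2L}\sum_j\Phi_j.$$

The second relation implies $\sum_j(\sqrt{\Phi_j}+1)^2\le8LD^1$. Factor $\Phi_j-1=(\sqrt{\Phi_j}-1)(\sqrt{\Phi_j}+1)$ and apply Cauchy–Schwarz to get

$$\frac{(D^1-D^0)^2}{D^1}\le8a^2L\sum_j\rho_j^{-2}\big(\sqrt{\Phi_j}-1\big)^2.$$

By Lemma 6, stack $v$ contributes at most $17600\,a^2L\,\mathbb E_*\tau_v$ to $\mathrm{KL}(P_0\|P_1)$. The prior $\pi_0$ sets $\theta_v=0$ with probability $\frac12$, so $\mathbb E_*\tau_v\le2\,\mathbb E_{P_0}\tau_v$. The budget gives $\sum_v\mathbb E_{P_0}\tau_v\le n$. Hence

$$\mathrm{KL}(P_0\|P_1)\le35200\,a^2Ln=35200\,c_0^2.$$

Take $c_0=1/600$. The divergence is then below $\frac18$, and Pinsker's inequality bounds the total variation distance between $P_0$ and $P_1$ by $\frac14$.

Suppose the procedure had error below $aL/4$ with probability above $\frac23$ for every $\eta\in\mathcal H_0$. By Chebyshev's inequality, CE is within $aL/4$ of its prior mean with probability $1-o(1)$. Comparing $\widehat{\mathrm{CE}}$ with the midpoint of the two means would then identify each prior with probability at least $\frac23-o(1)$. This requires total variation distance at least $\frac13-o(1)$, which is a contradiction for large $n$. Since $aL/4\ge c_1\sqrt{\ln n/n}$, Theorem 2 follows. ∎
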